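\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newcommand{\pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\im}{\mathrm i}
\newcommand{\mi}{\mathcal I}
\newcommand{\ci}{\textup{CI}}
\newcommand{\hse}{\widehat{\textup{se}}}
\newcommand{\op}{o_{\pr}(1)}
\newcommand{\lin}{\textsc{l}}
\newcommand{\nm}{\textsc{n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}

\begin{document}

\title{\bf A placebo criterion for valid inference conditional on covariate balance in randomized trials}
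\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Readers of a randomized trial inspect covariate balance before they interpret the treatment effect, so a confidence interval should remain valid given what they see. Regression adjustment achieves this for tests based on a fixed number of covariate means. We determine when it can be achieved for an arbitrary prespecified family of balance tests, of any size and form. We consider large completely randomized two-arm trials with non-vanishing arm proportions and fixed potential outcomes with bounded fourth moments. We require nominal coverage given either result of each test, whenever that result has non-vanishing probability. Such an interval, asymptotically no longer than the unadjusted one, exists if and only if the unadjusted interval already meets the requirement for a {\it placebo} outcome generated by coin tosses. In that case, for a trial with $N$ units, an $\ell_1$-constrained adjustment for $e^{o(N)}$ constructed binary covariates handles all tests, all populations and all confidence levels, and is asymptotically at least as precise as fully interacted linear adjustment. It follows that one can condition on an entire baseline summary at no cost in length if and only if two allocations drawn independently given the summary are asymptotically uncorrelated. The construction of the covariates is explicit but not computationally efficient.
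\end{abstract}

\section{Introduction}

\subsection{Inference conditional on covariate balance}

The coverage rate of a confidence interval in a randomized trial is an average over all possible allocations. A reader who finds a baseline difference between the arms knows that the realized allocation belongs to a particular subset of them. If the coverage rate on that subset is lower, the nominal level overstates the evidence. This is the problem of recognizable, or relevant, subsets (Fisher 1956; Buehler 1959; Robinson 1979), and it underlies the long debate on balance testing (Senn 1989; Begg 1990; Permutt 1990; Mutz et al.\ 2019). Can a trial be analyzed so that the results of balance checks no longer matter?

Zhao and Ding (2023) gave a positive answer for the Mahalanobis test of a fixed number of covariate means. They showed that choosing the analysis by the result of this test distorts conditional coverage. In contrast, the interval from the fully interacted regression of Lin (2013) is asymptotically valid given either result. This complements the theory of rerandomization, which conditions on passing the test (Li and Ding 2020; Wang and Li 2022). Sarfati and Vilfort (2026) obtained a similar conclusion for any fixed-dimensional vector of diagnostics that is jointly asymptotically normal with the estimator; see also de Chaisemartin and D'Haultf{\oe}uille (2024). Another line of work restricts the reference set to allocations with similar covariate imbalance (Hennessy et al.\ 2016; Branson and Miratrix 2019; Johansson and Nordin 2022). Zhao and Johansson (2026) extended conditional tests of the sharp null hypothesis to many covariates, of which a fixed number are prognostic.

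These guarantees are tied to the form of the check. A reader may instead compare spreads, examine subgroups, train a classifier to separate the arms (Gagnon-Bartsch and Shem-Tov 2019), or study a long baseline table as a whole. Linear adjustment can then fail completely. Suppose that the outcome is a baseline variable orthogonal to the regressors. Lin's $t$-statistic is then asymptotically the balance statistic of that variable, and the 95\% interval has limiting coverage zero given a significant imbalance at the 5\% level. Moreover, a general test has no evident set of covariates to adjust for. To our knowledge, no result determines for which families of checks some method of analysis can succeed.

\subsection{Contributions}

We answer this question for large completely randomized trials with two arms, under Condition \ref{cond:main} below and with no model for the outcomes.

First, we give a necessary and sufficient condition for the existence of an interval that is valid given either result of every test in a prespecified family, and is asymptotically no longer than the unadjusted interval (Theorem \ref{thm:main}). The condition is that the unadjusted interval be conditionally valid when the outcome is pure noise. The tests may be arbitrary functions of the baseline data and the allocation, and there may be any number of them. The condition involves no outcome data and does not depend on the confidence level.

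Second, we show that regression adjustment succeeds whenever any method does. Each family that meets the condition is governed by $e^{o(N)}$ binary covariates. Always adjusting for them gives conditionally valid intervals that are asymptotically no longer than Lin's (Theorem \ref{thm:est}). The always-adjust recommendation of Zhao and Ding (2023) thus extends to every family for which the goal is attainable.

Third, we evaluate the condition for an arbitrary summary of the allocation. Conditioning on it costs nothing if and only if it does not unblind the trial, in a precise sense (Theorem \ref{thm:summary}). For a rounded table of standardized differences, $o(N)$ rows are always allowed, and this is sharp for uncorrelated covariates.

The results concern what is statistically possible in large samples. We do not obtain an efficient algorithm for general families.

\subsection{Notation}

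For $a,b\in\mathbb R^N$, let $\ip ab=N^{-1}\sum_{i=1}^Na_ib_i$, $\|a\|^2=\ip aa$ and $\bar a=\ip a1$. Functions of a real variable act on vectors entry by entry. Write $\mi(\cdot)$ for an indicator, $\im$ for the imaginary unit, $\epsilon$ for a standard normal variable, and $q$ for its $1-\alpha/2$ quantile. All objects may depend on $N$, and limits are as $N\to\infty$. A sequence of vectors is {\it bounded} if its entries are bounded uniformly in $N$. All proofs are in the Supplementary Material.

\section{Setting}

\subsection{Potential outcomes and classical intervals}

Unit $i=1,\ldots,N$ has fixed potential outcomes $Y_i(0),Y_i(1)$ and fixed baseline data of any kind. The estimand $\tau$ is the average of the entries of $\boldsymbol\tau=Y(1)-Y(0)$. The allocation $Z\in\{0,1\}^N$ is uniform over the vectors with $N_1$ ones, and we observe $Y_i=Y_i(Z_i)$. Let $e_1=N_1/N$ and $e_0=1-e_1$. Let $H$ be the orthogonal projection onto the span of the constant vector and $J\ge0$ covariates chosen for linear adjustment.

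\begin{condition}\label{cond:main}
(i) $e_0$ and $e_1$ are bounded away from zero. (ii) $J=o(N)$. (iii) The potential outcomes range over the set $\mathcal P$ of all populations with $N^{-1}\sum_iY_i(z)^4\le c_0$ for $z=0,1$, where $c_0\ge1$ is a constant.
\end{condition}

Define
\[
s_i=\frac{Z_i-e_1}{\sqrt{e_0e_1}},\qquad D(a)=\frac1{\sqrt N}\sum_{i=1}^Ns_ia_i,\qquad y=e_0Y(1)+e_1Y(0).
\]
Then $D(a)$ is $\sqrt{Ne_0e_1}$ times the difference between the arm means of $a$. The difference in mean outcomes $\hat\tau_\nm$ satisfies
\begin{equation}\label{eq:dm}
\sqrt{Ne_0e_1}\,(\hat\tau_\nm-\tau)=D(y).
\end{equation}
Let
\[
v_\lin=\frac{\|(I-H)y\|^2}{e_0e_1},\qquad S^2_{\tau,\lin}=\|(I-H)\boldsymbol\tau\|^2,\qquad
\sigma_\lin^2=v_\lin+S^2_{\tau,\lin}=\sum_{z=0,1}\frac{\|(I-H)Y(z)\|^2}{e_z},
\]
and let $\sigma_\nm\ge\sigma_\lin$ be the value of $\sigma_\lin$ when $J=0$. For fixed $J$ and under the usual regularity conditions, Lin's estimator has asymptotic variance $v_\lin/N$, and its robust standard error is asymptotically $\sigma_\lin/\sqrt N$ (Lin 2013; Li and Ding 2017). The corresponding standard error of $\hat\tau_\nm$ is $\sigma_\nm/\sqrt N$ (Neyman 1923).

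An interval $\ci$ may be any function of the observed data and of independent auxiliary randomness. We say that it has {\it Neyman length} if its length satisfies $\sqrt N|\ci|\le2q\sigma_\nm+\op$ uniformly over $\mathcal P$. It has {\it Lin length} if the same holds with $\sigma_\lin$.

\subsection{Balance tests and conditional validity}

Since the baseline data are fixed, a balance test is a function $\phi=\phi(Z)\in[0,1]$, the probability of declaring the allocation balanced. A {\it family} $\Phi$ is a nonempty set of such functions that contains $1-\phi$ whenever it contains $\phi$, so that both results of each test are represented. The analyst knows $\Phi$ but not which member the reader will use.

\begin{definition}\label{def:valid}
An interval is {\it valid given $\Phi$} at level $1-\alpha$ if
\[
\limsup_{N\to\infty}\ \sup_{\mathcal P}\ \sup_{\phi\in\Phi}\ \E\big[\phi\,\{\mi(\tau\notin\ci)-\alpha\}\big]\le0 .
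\]
It is {\it valid in each tail} if the same holds, with $\alpha/2$ in place of $\alpha$, for each of the two events that $\ci$ lies above $\tau$ and that $\ci$ lies below $\tau$.
\end{definition}

Equivalently, the conditional coverage rate is at least $1-\alpha-o(1)$ given any test result whose probability stays away from zero. The test may be picked from $\Phi$ by someone who knows all potential outcomes.

Some restriction on length is needed to make the problem meaningful. If all results have probability at least $p$, an interval with unconditional level $1-\alpha p$ is valid given $\Phi$. For $\alpha=p=0.05$ this raises the critical value from 1.96 to 3.02, which takes about 2.4 times as many units to offset. We ask when no such price has to be paid.

\section{The placebo criterion}

\subsection{A necessary and sufficient condition}

Let $\xi$ be uniform on $\{-1,1\}^N$ and independent of $Z$. Regard it as a placebo outcome with $Y(1)=Y(0)=\xi$, whose unadjusted $t$-statistic is $D(\xi)+\op$. Define
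\[
\kappa=\E_\xi\sup_{\phi\in\Phi}\big|\cov[\phi,\mi\{|D(\xi)|>q\}]\big|,\qquad
\kappa^+=\E_\xi\sup_{\phi\in\Phi}\big|\cov[\phi,\mi\{D(\xi)>q\}]\big| .
\]
Here and below, a covariance with $\phi$ is taken over $Z$ alone, with the argument of $D$ held fixed. The condition $\kappa\to0$ says that, for most placebo outcomes, no test in $\Phi$ helps to predict whether the unadjusted interval covers. For $r\in\mathbb R^N$, also define
\[
\Lambda(r)=\sup_{\phi\in\Phi}\big|\cov\{\phi,\cos D(r)\}\big|+\|Hr\|,
\]
and define $\Lambda^+(r)$ in the same way with $e^{\im D(r)}$ in place of $\cos D(r)$. For bounded $r$, if $\Lambda(tr)\to0$ for all $t$, then $|D(r)|$ is asymptotically independent of every test result, and $r$ is asymptotically orthogonal to the regressors.

\begin{theorem}\label{thm:main}
Assume Condition \ref{cond:main}. For any family $\Phi$ and any fixed $\alpha\in(0,1)$, the following are equivalent.
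\begin{enumerate}[(i)]
\item Some interval of Neyman length is valid given $\Phi$ at level $1-\alpha$.
\item $\kappa\to0$.
\item There is a nonempty set $\mathcal A\subset\{-1,1\}^N$ with $\log|\mathcal A|=o(N)$ such that, for every bounded sequence $r$,
\[
\max_{a\in\mathcal A}|\ip ra|\to0\quad\text{implies}\quad\Lambda(r)\to0 .
\]
\item There is a pair $(\hat\tau,\hse)$ whose Wald interval, at every level, has Lin length and is valid given $\Phi$.
\end{enumerate}
The equivalence also holds with validity in each tail, $\kappa^+$ and $\Lambda^+$ in place of validity, $\kappa$ and $\Lambda$.
\end{theorem}

Statement (i) ranges over all methods of analysis, including all preliminary-test procedures, and demands validity for all populations. Statement (ii) concerns one estimator and one outcome distribution. Its necessity already follows from binary outcomes: when they are close to pure noise, every valid interval of Neyman length must essentially be the unadjusted one.

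The main step is from (ii) to (iii). Draw a residual vector $r$ at random from any set of vectors for which some test is relevant. We hide $r$ in a sequence of coin tosses, by tilting the $i$th coin slightly towards $r_i$ minus its best prediction from the earlier coins. The coins are then exactly fair and independent, so (ii) applies to them. Yet a test chosen for $r$ responds to them as it would to a small multiple of the vector of prediction errors. Hence that test is not relevant for the prediction errors, and the predictions must have removed a substantial part of $r$. Since the coins carry little information about $r$, a short list of covariates suffices to detect all such residuals.

Statement (iii) does not involve $\alpha$. Checking the placebo at the 95\% level therefore settles all levels. This part of the proof uses the arithmetic fact that a nonzero number is a root of only finitely many Hermite polynomials.

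Several ingredients come from other fields. The coin tosses are an innovations sequence in the sense of filtering theory (Kailath 1968). The premise of (iii) is known as multiaccuracy (H\'ebert-Johnson et al.\ 2018), which Kim et al.\ (2022) used to protect estimates against a given class of covariate shifts. Here the class has to be derived from the tests. The necessity argument is related to the admissibility of the usual normal interval (Joshi 1966).

\subsection{An always-adjust estimator}\label{sec:est}

The set $\mathcal A$ depends only on $\Phi$, $H$ and the design, and Lemma \ref{lem:cover} constructs it by a greedy algorithm. Given $\mathcal A$, let
\[
\ell=\log(2|\mathcal A|),\qquad m=\lceil\sqrt{N\ell}\,\rceil=o(N),\qquad R=(m/\ell)^{1/4}\to\infty .
\]
Let $\mathcal G$ be the set of linear combinations of members of $\mathcal A$ whose coefficients have $\ell_1$ norm at most $R$. For $B>0$, let $\clip(x)=\max\{-B,\min(x,B)\}$ and $\Psi(x)=\int_0^x\clip(t)\,dt$. With a further constant $\omega>0$, proceed as follows.
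\begin{enumerate}[(i)]
\item Draw a simple random sample $U_z$ of size $m$ from arm $z=0,1$.
\item Let $\hat f=\clip(\hat g)$, where $\hat g$ minimizes $\ip{\Psi(g)}1-\hat L(g)$ over $\mathcal G$ and
\[
\hat L(g)=\frac{e_0}m\sum_{i\in U_1}\clip(Y_i)g_i+\frac{e_1}m\sum_{i\in U_0}\clip(Y_i)g_i .
\]
\item Let $\hat\tau$ be the difference in means of $Y_i-\hat f_i$ over the units outside $U_0\cup U_1$. Let $\hse=\{\|(I-H)\psi\|+\omega\}/\sqrt N$, where $\psi_i=s_i(Y_i-\hat f_i)/\sqrt{e_0e_1}$ for all $i$.
\end{enumerate}
This is a version of lasso adjustment with sample splitting (Bloniarz et al.\ 2016; Wager et al.\ 2016). It uses the matching loss of Auer et al.\ (1996) to keep the fitted values bounded. It never evaluates a balance test on the realized allocation.

\begin{theorem}\label{thm:est}
Assume Condition \ref{cond:main}, and let $\mathcal A$ be as in Theorem \ref{thm:main}(iii). There are deterministic sequences $B\to\infty$ and $\omega\to0$, and a number $v$ for each population, such that the following hold uniformly over $\mathcal P$.
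\begin{enumerate}[(i)]
\item $v\le v_\lin+o(1)$ and $N\hse^2=v+S^2_{\tau,\lin}+\op$.
\item For every bounded even Lipschitz function $g$,
\[
\sup_{\phi\in\Phi}\Big|\E\big[\phi\,g\{\sqrt N(\hat\tau-\tau)\}\big]-\E\phi\cdot\E g(v^{1/2}\epsilon)\Big|\to0 .
\]
\item The interval $\hat\tau\pm q\,\hse$ is valid given $\Phi$ for every $\alpha\in(0,1)$.
\end{enumerate}
If $\mathcal A$ has the stated property for $\Lambda^+$, then (ii) holds without evenness and (iii) holds in each tail.
\end{theorem}

The variance estimator has the same slack $S^2_{\tau,\lin}$ as Lin's. If the effects are constant and $v$ stays away from zero, the conditional coverage rate tends to exactly $1-\alpha$. The interval thus avoids the overcoverage that Zhao and Ding (2023) found after preliminary testing. Attaining $v_\lin$ with $o(N)$ covariates is known unconditionally (Lu et al.\ 2023); the new assertions are the conditional ones.

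\section{Conditioning on a baseline summary}\label{sec:summary}

\subsection{Summaries that preserve blinding}

A reader usually sees more than the result of one test. Let $T=T(Z)$ be any function of the baseline data and the allocation, such as the published baseline table. Let $\Phi_T$ consist of all functions of $T$ with values in $[0,1]$. Validity given $\Phi_T$, which we call {\it validity given $T$}, means that
\[
\sup_{\mathcal P}\E\{\pr(\tau\notin\ci\mid T)-\alpha\}_+\to0 .
\]
That is, the coverage rate given the realized value of $T$ is at least $1-\alpha-\op$. Each value of $T$ may be exponentially unlikely.

Let $Z'$ be a second allocation, drawn uniformly from those with $T(Z')=T(Z)$. Let $s'$ be its standardized version and $\rho_T=\ip s{s'}$ the correlation between the two allocations.

\begin{theorem}\label{thm:summary}
Assume Condition \ref{cond:main} and fix $\alpha\in(0,1)$.
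\begin{enumerate}[(i)]
\item An interval of Neyman length that is valid given $T$ exists if and only if $\E\rho_T^2\to0$.
\item More generally, for summaries $T_1,\ldots,T_M$ with $\log M=o(N)$, one such interval is valid given each $T_j$ if and only if $\max_j\E\rho_{T_j}^2\to0$.
\end{enumerate}
When the condition holds, the estimator of Section \ref{sec:est} can be chosen to be asymptotically normal given each summary, with an interval that has Lin length and is valid in each tail.
\end{theorem}

With equal arms,
\[
\E\rho_T^2=\frac1{N^2}\sum_{i,j=1}^N\E\big\{2\pr(Z_i=Z_j\mid T)-1\big\}^2 .
\]
Suppose that someone who knows the baseline data and $T$ is asked whether two randomly chosen units are in the same arm. The condition says that this person does asymptotically no better than chance. In this sense, conditioning is free exactly when the summary does not unblind the trial.

\subsection{Baseline tables and stratum counts}

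\begin{corollary}\label{cor:table}
Under Condition \ref{cond:main}, the criterion $\E\rho_T^2\to0$ has the following consequences.
\begin{enumerate}[(i)]
\item It holds for every summary with Shannon entropy $o(N)$.
\item Let $T$ list $D(a_1),\ldots,D(a_K)$, rounded to the nearest multiple of a fixed $h\in(0,1]$, for arbitrary covariates with $\bar a_j=0$ and $\|a_j\|=1$. It holds if $K=o(N)$. For orthogonal covariates it holds only if $K=o(N)$.
\item Let $T$ list the numbers of treated units in $K$ nonempty strata that partition the units. It holds if and only if $K=o(N)$.
\end{enumerate}
\end{corollary}

Part (ii) needs no bound on leverages and no normal approximation for the table. Small entropy is sufficient but not necessary. A random partition of all allocations into cells of about $k$ elements has $\E\rho_T^2=O(1/k+1/N)$ on average. A summary can therefore meet the criterion while leaving an arbitrarily slowly growing number of allocations possible.

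\section{A comparison of balance checks}\label{sec:compare}

We next consider marginal tests for a class $\mathcal F$ of covariates, such as transformations or subgroup indicators. Suppose that each $a\in\mathcal F$ has $\bar a=0$ and $\|a\|=1$, and that $\max_i|a_i|=o(\sqrt N)$ uniformly over $\mathcal F$.

\begin{proposition}\label{prop:marginal}
Assume Condition \ref{cond:main}.
\begin{enumerate}[(i)]
\item Fix $c>0$, and let $\Phi$ consist of the tests $\mi\{|D(a)|<c\}$, $a\in\mathcal F$, and their complements. Then $\kappa\to0$ if and only if $\E\sup_{a\in\mathcal F}|\ip a\xi|\to0$.
\item Let $w$ be a bounded covariate with $\bar w=0$ and $\|w\|=1$ that is orthogonal to $\mathcal F$. Let $\Phi$ consist of the tests $\mi\{D(a)D(w)>0\}$, $a\in\mathcal F$, and their complements. Then $\kappa\to0$ whatever the size of $\mathcal F$.
\end{enumerate}
\end{proposition}

In part (i), the placebo criterion reduces to the Rademacher condition familiar from uniform laws of large numbers (Gin\'e and Zinn 1984). Theorem \ref{thm:main} can be read as an extension of that condition from covariates to arbitrary tests. Part (ii) shows why an extension is needed. Its tests ask whether two covariates favor the same arm. They may involve a class of covariates with Rademacher complexity tending to one, and still be harmless. Table \ref{tb} collects the results.

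\begin{table}[h]
\centering
\caption{When a conditionally valid interval of Neyman length exists.}\label{tb}
\begin{tabular}{ll}
\hline
What the reader sees & Necessary and sufficient condition\\\hline
Any one test from a family $\Phi$ & $\kappa\to0$\\
Any one marginal test from $\mathcal F$ & $\E\sup_{a\in\mathcal F}|\ip a\xi|\to0$\\
A whole summary $T$ & $\E\rho_T^2\to0$\\
A rounded table of $K$ orthogonal covariates & $K=o(N)$\\
Treated counts in $K$ strata & $K=o(N)$\\\hline
\end{tabular}
\end{table}

For example, take $N/2$ bounded orthogonal covariates. Their Rademacher complexity is at most $\sqrt{2\log N/N}$, so one interval of Neyman length is valid given the test for any single row of the table. No such interval is valid given the whole table.

\section{Discussion}

Whether a trial can be protected against a family of balance checks at no cost in length is decided by the design and the checks, before any outcome is seen. When it can, a prespecified regression adjustment suffices. Three questions remain open.

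\subsection{Computation and finite samples}

Our construction of $\mathcal A$ searches sets of at least exponential size, and the proofs give no rate of convergence. It would be useful to know which families admit an adjustment that can be computed in polynomial time and is accurate in moderate samples.

\subsection{Conditioning only on a passed test}

We required validity given both results of each test. Under rerandomization only the passing result occurs, and overcoverage on it need not be offset by undercoverage elsewhere. Theorem \ref{thm:main} gives a sufficient condition for this problem when the acceptance probability stays away from zero, but not a necessary one.

\subsection{The price when the criterion fails}

If $\kappa\not\to0$, no conditionally valid interval has Neyman length. We have not determined the smallest attainable length in that case.

\section*{References}
{\small
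\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Auer, P., Herbster, M. and Warmuth, M. K. (1996). Exponentially many local minima for single neurons. {\it Advances in Neural Information Processing Systems} 8.
\item Begg, C. B. (1990). Significance tests of covariate imbalance in clinical trials. {\it Controlled Clinical Trials} 11, 223--225.
\item Bloniarz, A., Liu, H., Zhang, C.-H., Sekhon, J. S. and Yu, B. (2016). Lasso adjustments of treatment effect estimates in randomized experiments. {\it PNAS} 113, 7383--7390.
\item Branson, Z. and Miratrix, L. W. (2019). Randomization tests that condition on non-categorical covariate balance. {\it Journal of Causal Inference} 7.
\item Buehler, R. J. (1959). Some validity criteria for statistical inferences. {\it Annals of Mathematical Statistics} 30, 845--863.
\item De, A., Mossel, E. and Neeman, J. (2021). Robust testing of low dimensional functions. {\it Proceedings of the 53rd ACM Symposium on Theory of Computing}.
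\item de Chaisemartin, C. and D'Haultf{\oe}uille, X. (2024). Is inference conditional on not rejecting a pre-test less reliable than unconditional inference? Preprint.
\item Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. {\it Annals of Statistics} 12, 793--815.
\item Fisher, R. A. (1956). {\it Statistical Methods and Scientific Inference}. Oliver and Boyd.
\item Gagnon-Bartsch, J. and Shem-Tov, Y. (2019). The classification permutation test. {\it Annals of Applied Statistics} 13, 1464--1483.
\item Gin\'e, E. and Zinn, J. (1984). Some limit theorems for empirical processes. {\it Annals of Probability} 12, 929--989.
\item H\'ebert-Johnson, \'U., Kim, M. P., Reingold, O. and Rothblum, G. N. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. {\it Proceedings of the 35th International Conference on Machine Learning}.
\item Hennessy, J., Dasgupta, T., Miratrix, L., Pattanayak, C. and Sarkar, P. (2016). A conditional randomization test to account for covariate imbalance in randomized experiments. {\it Journal of Causal Inference} 4, 61--80.
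\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\it Journal of the American Statistical Association} 58, 13--30.
\item Johansson, P. and Nordin, M. (2022). Inference in experiments conditional on observed imbalances in covariates. {\it The American Statistician} 76, 394--404.
\item Joshi, V. M. (1966). Admissibility of confidence intervals. {\it Annals of Mathematical Statistics} 37, 629--638.
\item Kailath, T. (1968). An innovations approach to least-squares estimation, Part I. {\it IEEE Transactions on Automatic Control} 13, 646--655.
\item Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F. and Reingold, O. (2022). Universal adaptability: target-independent inference that competes with propensity scoring. {\it PNAS} 119.
\item Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. {\it Journal of the American Statistical Association} 112, 1759--1769.
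\item Li, X. and Ding, P. (2020). Rerandomization and regression adjustment. {\it Journal of the Royal Statistical Society B} 82, 241--268.
\item Lin, W. (2013). Agnostic notes on regression adjustments to experimental data. {\it Annals of Applied Statistics} 7, 295--318.
\item Lu, X., Yang, F. and Wang, Y. (2023). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.
\item Mutz, D. C., Pemantle, R. and Pham, P. (2019). The perils of balance testing in experimental design. {\it The American Statistician} 73, 32--42.
\item Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in {\it Statistical Science} 5 (1990), 465--472.
\item Permutt, T. (1990). Testing for imbalance of covariates in controlled experiments. {\it Statistics in Medicine} 9, 1455--1462.
\item Robinson, G. K. (1979). Conditional properties of statistical procedures. {\it Annals of Statistics} 7, 742--755.
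\item Sarfati, R. and Vilfort, V. (2026). Integrating diagnostic checks into estimation. arXiv:2604.16690.
\item Senn, S. J. (1989). Covariate imbalance and random allocation in clinical trials. {\it Statistics in Medicine} 8, 467--475.
\item St{\o}rmer, C. (1897). Quelques th\'eor\`emes sur l'\'equation de Pell $x^2-Dy^2=\pm1$ et leurs applications. {\it Skrifter Videnskabs-selskabet (Christiania)} I, no.\ 2.
\item Wager, S., Du, W., Taylor, J. and Tibshirani, R. (2016). High-dimensional regression adjustments in randomized experiments. {\it PNAS} 113, 12673--12678.
\item Wang, Y. and Li, X. (2022). Rerandomization with diminishing covariate imbalance and diverging number of covariates. {\it Annals of Statistics} 50, 3439--3465.
\item Zhao, A. and Ding, P. (2023). A randomization-based theory for preliminary testing of covariate balance in controlled trials. arXiv:2307.08203.
\item Zhao, Z. and Johansson, P. (2026). Randomization tests that condition on high-dimensional covariate balance. arXiv:2612.34077.
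\end{list}}

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}\LARGE Supplementary Material\end{center}

Section \ref{s:facts} lists standard facts, and Section \ref{s:lemmas} proves four lemmas. Section \ref{s:main} proves Theorems \ref{thm:main} and \ref{thm:est}. Section \ref{s:apps} proves the results of Sections \ref{sec:summary} and \ref{sec:compare}. Condition \ref{cond:main} is in force throughout, and $C$ denotes constants that do not depend on $N$, the population or the test. We prove uniform statements by arguing along arbitrary sequences and passing to subsequences.

\section{Standard facts}\label{s:facts}

\paragraph{Complete randomization.}
We have $\|s\|=1$, $\E s=0$ and $\cov(s)=\frac N{N-1}(I-11^\T/N)\preceq2I$. Hence $D(a)=D(a-\bar a)$, $\E D(a)^2\le2\|a\|^2$, and for every test
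\begin{equation}\label{eq:lip}
\big|\cov\{\phi,e^{\im D(a)}\}-\cov\{\phi,e^{\im D(b)}\}\big|\le\|a-b\| .
\end{equation}
If $\max_i|a_i|=o(\sqrt N)$ and $\|a-\bar a\|\to\sigma$, then $D(a)$ converges in law to $\sigma\epsilon$ (Li and Ding 2017, Theorem 1). Joint limits follow by the Cram\'er--Wold device. The centered mean of a simple random sample of size $m$ from numbers in $[-B,B]$ is sub-Gaussian with variance proxy $B^2/m$ (Hoeffding 1963).

\paragraph{Entropy.}
For probability measures $P,Q$ and an event $E$, the data processing inequality gives
\begin{equation}\label{eq:ent}
P(E)\log\{1/Q(E)\}\le\mathrm{KL}(P\,\|\,Q)+\log2 .
\end{equation}

\paragraph{Hermite expansions.}
Let $\He_0=1$, $\He_1=x$ and $\He_{n+1}=x\He_n-n\He_{n-1}$. For bounded $g$, put $g_n=\E\{g(\epsilon)\He_n(\epsilon)\}/\sqrt{n!}$. If $(G,G')$ is standard bivariate normal with correlation $\rho$, Mehler's formula states that
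\begin{equation}\label{eq:mehler}
\cov\{h(G),g(G')\}=\sum_{n\ge1}h_ng_n\rho^n .
\end{equation}
For $g(x)=\mi(x>q)$ and $n\ge1$, the coefficient $g_n$ is a positive multiple of $\He_{n-1}(q)$. For $g(x)=\mi(|x|>q)$, the same is true for even $n\ge2$, and $g_n=0$ for odd $n$.

\section{Lemmas}\label{s:lemmas}

\subsection{One test responds to few directions}

Lemma \ref{lem:trace} is a form of the principle that a smoothed bounded function depends on few linear combinations of its arguments; see De et al.\ (2021) for a Gaussian version. Define
\[
F_\phi(a)=e^{\|a-\bar a\|^2/2}\cov\{\phi,e^{\im D(a)}\}.
\]

\begin{lemma}\label{lem:trace}
For every test $\phi$ there is a positive semidefinite matrix $\Gamma_\phi$ with trace at most one and the following property. With $\|a\|_\phi^2=a^\T\Gamma_\phi a/N$ and any fixed $B$,
\[
|F_\phi(a)-F_\phi(b)|\le e^{B^2}\|a-b\|_\phi+o(1),
\]
uniformly over $\phi$ and $a,b\in[-B,B]^N$.
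\end{lemma}

\begin{proof}
Let $Z^0$ have independent Bernoulli$(e_1)$ entries, and define $s^0$ and $D^0$ from $Z^0$ as $s$ and $D$ are defined from $Z$. Obtain $Z$ from $Z^0$ by switching a uniformly chosen set of surplus units out of the arm that is too large. By symmetry, $Z$ is completely randomized. The vector $d=s-s^0$ is exchangeable with $\E d_1^2\le CN^{-1/2}$. Writing $\tilde a=a-\bar a$, we get
\[
\E\{D(a)-D^0(\tilde a)\}^2=(\E d_1^2-\E d_1d_2)\|\tilde a\|^2\le CB^2N^{-1/2}.
\]
Put $c=\tilde a/\sqrt N$, so that $\sum_jc_j^2\le B^2$. Since $\log(1+\im x)=\im x+x^2/2+O(|x|^3)$,
\[
\prod_j(1+\im s_j^0c_j)=\exp\Big\{\im D^0(\tilde a)+\tfrac12\sum_j(s_j^0c_j)^2+O(N^{-1/2})\Big\}.
\]
The sum of squares is bounded, with mean $\|\tilde a\|^2$ and variance $O(1/N)$. Expanding the product therefore gives, uniformly,
\[
F_\phi(a)=P(c)+o(1),\qquad P(c)=\sum_{V\subset\{1,\ldots,N\}}\im^{|V|}\hat\phi(V)c^V,
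\]
where $c^V=\prod_{j\in V}c_j$ and $\hat\phi(V)=\E\{(\phi-\E\phi)\prod_{j\in V}s_j^0\}$. The products of the $s_j^0$ are orthonormal, so $\sum_V\hat\phi(V)^2\le1$.

Define $\Gamma^0$ by the quadratic form
\[
w^\T\Gamma^0w=\sum_V\frac1{|V|+1}\Big\{\sum_{j\notin V}\hat\phi(V\cup\{j\})w_j\Big\}^2 .
\]
Its trace is $\sum_{V\ne\emptyset}\hat\phi(V)^2\le1$. The derivative of $P$ in direction $w$ is
\[
\sum_V\im^{|V|+1}c^V\sum_{j\notin V}\hat\phi(V\cup\{j\})w_j .
\]
By the Cauchy--Schwarz inequality and $|V|+1\le2^{|V|}$, its squared modulus is at most
\[
w^\T\Gamma^0w\prod_j(1+2c_j^2)\le e^{2B^2}w^\T\Gamma^0w
\]
throughout the ball $\sum_jc_j^2\le B^2$. Integrate along the segment from $\tilde a/\sqrt N$ to $\tilde b/\sqrt N$, and take $\Gamma_\phi=\Pi\Gamma^0\Pi$ with $\Pi=I-11^\T/N$.
\end{proof}

\subsection{One confidence level determines all levels}

Lemma \ref{lem:hermite} also follows from Schur's classical irreducibility theorems for Hermite polynomials. We give a short direct argument.

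\begin{lemma}\label{lem:hermite}
A real number $q\ne0$ is a root of only finitely many $\He_n$.
\end{lemma}

\begin{proof}
Each $\He_n$ is monic with integer coefficients. If $q$ is a root of one of them, its minimal polynomial $\mathsf m$ is monic with integer coefficients, and $\mathsf m(0)\ne0$.

Let $p$ be an odd prime. The lower coefficients $\pm p!/\{j!(p-2j)!2^j\}$ of $\He_p$ are divisible by $p$, so $\He_p\equiv x^p\pmod p$. The recurrence then gives $\He_{p+j}\equiv x^p\He_j$ for all $j\ge0$. Hence $\He_n\equiv x^n\pmod p$ whenever $p$ divides $n(n-1)$. If also $\He_n(q)=0$, then $\mathsf m$ divides $x^n$ modulo $p$, so $p$ divides $\mathsf m(0)$.

Thus, if $\He_n(q)=0$, all prime factors of $n$ and $n-1$ divide $2\mathsf m(0)$. By the theorem of St{\o}rmer (1897), only finitely many pairs of consecutive positive integers have all their prime factors in a given finite set.
\end{proof}

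\begin{lemma}\label{lem:levels}
Consider deterministic sequences of tests $\phi$, vectors $u\in[-1,1]^N$, and vectors $\xi^\lambda\in\{-1,1\}^N$ indexed by $\lambda\in\{1,1/2,1/3,\ldots\}$. Suppose that, for each $\lambda$,
\[
\ip{\xi^\lambda}1\to0,\qquad\|\xi^\lambda-\lambda u\|_\phi\to0,\qquad\cov[\phi,g\{D(\xi^\lambda)\}]\to0 .
\]
If $g(x)=\mi(|x|>q)$, then $\cov\{\phi,\cos D(tu)\}\to0$ for every real $t$. If $g(x)=\mi(x>q)$, then $\cov\{\phi,e^{\im D(tu)}\}\to0$ for every real $t$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $\|u-\bar u\|\to\sigma\in[0,1]$. The case $\sigma=0$ is immediate. Otherwise we may assume that $(\phi,D(u)/\sigma)$ converges in law to $(\phi_\infty,G)$, with $G$ standard normal. Let $h(G)=\E(\phi_\infty\mid G)\in[0,1]$.

Fix $\lambda$, and let $G'=\lambda\sigma G+(1-\lambda^2\sigma^2)^{1/2}\epsilon$ with $\epsilon$ independent of $G$. Lemma \ref{lem:trace}, applied to $t\xi^\lambda$ and $t\lambda u$, gives
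\[
\cov\{\phi,e^{\im tD(\xi^\lambda)}\}\to e^{-t^2(1-\lambda^2\sigma^2)/2}\cov\{h(G),e^{\im t\lambda\sigma G}\}=\cov\{h(G),e^{\im tG'}\}.
\]
Also, $D(\xi^\lambda)$ is asymptotically standard normal. By L\'evy's continuity theorem, the finite measure $\E[\phi\,\mi\{D(\xi^\lambda)\in\cdot\}]$ converges weakly to the atomless measure $\E\{h(G)\mi(G'\in\cdot)\}$. The last hypothesis and \eqref{eq:mehler} now yield
\[
\sum_{n\ge1}h_ng_n(\lambda\sigma)^n=0\qquad(\lambda=1,1/2,1/3,\ldots).
\]
This power series converges on the unit disk and its zeros accumulate at the origin. Hence $h_ng_n=0$ for all $n\ge1$.

For the two-sided $g$, Lemma \ref{lem:hermite} shows that $h_n=0$ for all but finitely many even $n$. The even part of $h$ is then almost everywhere a polynomial. Being bounded, it is constant, so $\cov\{h(G),\cos(t\sigma G)\}=0$. For the one-sided $g$, the same reasoning shows that $h$ itself is constant.
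\end{proof}

\subsection{Constructing the covariates}

Fix an integer $k\ge1$, and let
\[
\mathcal B_k=\big\{r\in([-k,k]\cap N^{-1}\mathbb Z)^N:\ \Lambda(r)\ge1/k\big\},\qquad\delta=1/(20k^3).
\]
Say that $a\in\{-1,1\}^N$ {\it detects} $r$ if $\ip ra\ge\delta$. Starting from the empty set, repeatedly add a sign vector that detects as many undetected members of $\mathcal B_k$ as possible. Stop when no further member can be detected, and call the result $\mathcal A_k$.

\begin{lemma}\label{lem:cover}
If $\kappa\to0$, then $\log(1+|\mathcal A_k|)=o(N)$, and for large $N$ every $r\in\mathcal B_k$ is detected by a member of $\mathcal A_k$. The same holds with $\kappa^+$ and $\Lambda^+$.
\end{lemma}

\begin{proof}
Fix $\theta\in(0,1/(2k)]$. Take an arbitrary sequence of nonempty subsets $\mathcal B'\subset\mathcal B_k$, and let $r$ be uniform on $\mathcal B'$. For each $r$, choose $\phi_r\in\Phi$ that attains the supremum in $\Lambda(r)$ to within $1/N$.

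{\it Step 1: hiding $r$ in a placebo.} Generate signs $\xi_1,\ldots,\xi_N$ in turn by
\[
\mu_i=\E(r_i\mid\xi_1,\ldots,\xi_{i-1}),\qquad u_i=\theta(r_i-\mu_i),\qquad\E(\xi_i\mid r,\xi_1,\ldots,\xi_{i-1})=u_i .
\]
This is possible because $|u_i|\le2k\theta\le1$. Since $\E(\xi_i\mid\xi_1,\ldots,\xi_{i-1})=0$, the vector $\xi$ is exactly uniform on $\{-1,1\}^N$. A sign with mean $u_i$ has relative entropy at most $u_i^2$ from a fair sign. The chain rule therefore bounds the mutual information by
\begin{equation}\label{eq:info}
\mathrm{MI}(r;\xi)\le4k^2\theta^2N .
\end{equation}

{\it Step 2: the prediction errors are harmless.} For $\lambda\in\{1,1/2,\ldots\}$, obtain $\xi^\lambda$ by multiplying the entries of $\xi$ by independent signs with mean $\lambda$. Then $\xi^\lambda$ is also uniform. Given $r$, the entries of $\xi^\lambda-\lambda u$ are martingale differences with variances at most one. Since $\Gamma_{\phi_r}$ depends only on $r$ and has trace at most one,
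\[
\E\|\xi^\lambda-\lambda u\|_{\phi_r}^2\le1/N .
\]
Moreover, $\ip{\xi^\lambda}1=\op$ and $\E\big|\cov[\phi_r,\mi\{|D(\xi^\lambda)|>q\}]\big|\le\kappa\to0$.

The countably many hypotheses of Lemma \ref{lem:levels} thus hold in probability. On a common probability space, every subsequence has a further subsequence along which they hold almost surely. Taking $t=1/\theta$ in that lemma gives
\[
\cov\{\phi_r,\cos D(r-\mu)\}=\op .
\]
In the same way, $\E\|H(\xi-u)\|^2$ and $\E\|H\xi\|^2$ are at most $(J+1)/N$, so $\|H(r-\mu)\|=\op$.

{\it Step 3: the predictions detect $r$.} Step 2 and \eqref{eq:lip} give $1/k\le\Lambda(r)\le2\|\mu\|+\op$. Hence $\E\|\mu\|^2\ge1/(10k^2)$ for large $N$. Let $a(\xi)=\sign(\mu)$, with $\sign(0)=1$. By the definition of $\mu_i$,
\[
\E\ip r{a(\xi)}=\E\ip{|\mu|}1\ge\E\|\mu\|^2/k\ge2\delta .
\]
As $\ip ra\le k$, the event that $a(\xi)$ detects $r$ has probability at least $\delta/k$.

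Apply \eqref{eq:ent} to the joint law of $(r,\xi)$ and the product of its marginals. By \eqref{eq:info}, the same event has probability at least
\[
p=\exp\{-(k/\delta)(4k^2\theta^2N+1)\}
\]
under the product law. Some fixed sign vector therefore detects at least a fraction $p$ of $\mathcal B'$.

{\it Step 4: counting.} The sequence $\mathcal B'$ was arbitrary, so for large $N$ the last conclusion holds for all nonempty subsets of $\mathcal B_k$. Each greedy step removes at least a fraction $p$ of the undetected vectors. As $\log|\mathcal B_k|\le N\log(2kN+1)$, all are detected after at most $1+p^{-1}N\log(2kN+1)$ steps. Thus
\[
\limsup_{N\to\infty} N^{-1}\log(1+|\mathcal A_k|)\le4k^3\theta^2/\delta .
\]
Neither $\mathcal A_k$ nor $\delta$ depends on $\theta$, so we may let $\theta\downarrow0$. The proof for $\kappa^+$ and $\Lambda^+$ is the same, using the one-sided case of Lemma \ref{lem:levels}.
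\end{proof}

\section{Proofs of the main results}\label{s:main}

\subsection{The estimator}

\begin{proof}[Proof of Theorem \ref{thm:est}]
{\it Step 1: the population fit.} For now, fix $B$. Let $y^B=e_0\clip Y(1)+e_1\clip Y(0)$. Then $\|y^B\|\le c_0^{1/4}$ and $\|y-y^B\|\le c_0^{1/2}/B$. Let $g^*$ minimize the convex function $\ip{\Psi(g)}1-\ip{y^B}g$ over $\mathcal G$, and put
\[
f^*=\clip(g^*),\qquad r=y^B-f^*\in[-2B,2B]^N,\qquad v=\|r\|^2/(e_0e_1).
\]
The first-order condition is $\ip r{g-g^*}\le0$ for all $g\in\mathcal G$. Since $|y_i^B|\le B$, we have $r_ig_i^*\le r_if_i^*\le B^2/4$. Consequently
\begin{equation}\label{eq:foc}
R\max_{a\in\mathcal A}|\ip ra|=\ip r{g^*}\le\ip r{f^*}\le B^2/4 .
\end{equation}
In particular $\ip r{f^*}\ge0$, so $\|r\|^2\le\ip r{y^B}$. This gives
\begin{equation}\label{eq:noharm}
\|r\|\le c_0^{1/4},\qquad\|r\|^2\le\|(I-H)y^B\|^2+2c_0^{1/4}\|Hr\| .
\end{equation}

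Since $R\to\infty$, \eqref{eq:foc} and the property of $\mathcal A$ give $\sup_{\mathcal P}\Lambda(tr)\to0$ for each fixed $B$ and $t$. By a diagonal argument, choose $B\to\infty$ so slowly that this remains true for all rational $t$, and that $B/R\to0$ and $B^4(J+1)/N\to0$. By \eqref{eq:lip} and \eqref{eq:noharm}, it is then true for all real $t$. In particular $\|Hr\|\to0$, so $\bar r\to0$ and $v\le v_\lin+o(1)$.

{\it Step 2: the sample fit.} Each $U_z$ is marginally a simple random sample of the population. The sub-Gaussian maximal inequality gives
\[
\E\max_{a\in\mathcal A}|\hat L(a)-\ip{y^B}a|\le B\sqrt{2\ell/m}=\sqrt2B/R^2 .
\]
The function $\clip$ is nondecreasing and 1-Lipschitz. Adding the first-order conditions for $\hat g$ and $g^*$, we obtain
\[
\|\hat f-f^*\|^2\le\ip{\hat f-f^*}{\hat g-g^*}\le\hat L(\hat g-g^*)-\ip{y^B}{\hat g-g^*}.
\]
Hence $\E\|\hat f-f^*\|^2\le3B/R\to0$.

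{\it Step 3: linearization.} Given $(U_0,U_1)$, the vector $\hat f$ is fixed and the other units are completely randomized. Replacing $\hat f$ by $f^*$ in $\hat\tau$ therefore causes a mean squared change of at most $C\,\E\|\hat f-f^*\|^2/N$. Given $Z$, the retained units form a simple random sample of all but $m$ units of each arm. Restoring $U_0\cup U_1$ to the difference in means of $Y-f^*$ causes a mean squared change of at most $Cm/N^2$. Both bounds are $o(1/N)$. By \eqref{eq:dm} and $\|y-y^B\|\to0$,
\begin{equation}\label{eq:linear}
\sqrt N(\hat\tau-\tau)=D(r)/\sqrt{e_0e_1}+\op .
\end{equation}

{\it Step 4: the standard error.} Checking the cases $Z_i=0$ and $Z_i=1$ shows that
\[
\psi_i=Y_i(1)-Y_i(0)+s_i(y_i-\hat f_i)/\sqrt{e_0e_1}.
\]
Thus $\|\psi-\boldsymbol\tau-b\|=\op$, where $b_i=s_ir_i/\sqrt{e_0e_1}$. The variable $s_i^2$ is an affine function of $s_i$ with mean one. From $\cov(s)\preceq2I$ we get
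\[
\E(\|b\|^2-v)^2\le\frac{CB^4}N,\qquad\E\|Hb\|^2\le\frac{CB^2(J+1)}N,\qquad\E\ip{(I-H)\boldsymbol\tau}b^2\le\frac{CB^2}N .
\]
Hence $\|(I-H)\psi\|^2=v+S^2_{\tau,\lin}+\op$. This proves (i) for any $\omega\to0$.

{\it Step 5: conditional limits.} Take any sequence of populations and tests, and pass to a subsequence with $v\to v_\infty$ and $\E\phi\to p$. The central limit theorem and $\Lambda(tr)\to0$ give
\[
\E\big[\phi\cos\{tD(r)/\sqrt{e_0e_1}\}\big]\to p\,e^{-v_\infty t^2/2}\qquad(t\in\mathbb R).
\]
Apply L\'evy's theorem to the symmetrized measures and use \eqref{eq:linear}. The measure $\E\{\phi\,\mi(\sqrt N|\hat\tau-\tau|\in\cdot)\}$ converges weakly to $p$ times the law of $v_\infty^{1/2}|\epsilon|$. This proves (ii).

For fixed $\omega>0$, we have $\sqrt N\hse\ge v_\infty^{1/2}+\omega/2$ with probability tending to one. Hence
\[
\limsup\E\{\phi\,\mi(|\hat\tau-\tau|>q\,\hse)\}\le p\,\pr\{v_\infty^{1/2}|\epsilon|\ge q(v_\infty^{1/2}+\omega/2)\}\le p\alpha,
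\]
including when $v_\infty=0$. The interval is thus valid given $\Phi$ for every fixed $\omega$ and $\alpha$. A diagonal argument yields $\omega\to0$ for which it is valid at all rational $\alpha$. Monotonicity in $\alpha$ extends this to all $\alpha$, proving (iii).

With $\Lambda^+$, the full characteristic function converges. The same argument then applies without absolute values, and to each tail separately.
\end{proof}

\subsection{The equivalence}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:est} shows that (iii) implies (iv). Since $\sigma_\lin\le\sigma_\nm$, (iv) implies (i).

{\it (ii) implies (iii).} Let $\mathcal A$ consist of the vector of ones and the members of $\mathcal A_1,\ldots,\mathcal A_{k_N}$. By Lemma \ref{lem:cover}, $\log|\mathcal A|=o(N)$ if $k_N\to\infty$ slowly enough. Suppose that $r$ is bounded and $\Lambda(r)\not\to0$. For some $k$, we have $r\in[-k,k]^N$ and $\Lambda(r)\ge2/k$ along a subsequence. By \eqref{eq:lip}, rounding $r$ to the grid $N^{-1}\mathbb Z$ gives a member of $\mathcal B_k$ for large $N$. Hence $\max_{a\in\mathcal A}\ip ra\ge1/(20k^3)-1/N$ eventually along that subsequence. This proves (iii). The argument for $\kappa^+$ and $\Lambda^+$ is identical.

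{\it (i) implies (ii).} Let $\ci$ be as in (i). Adding the requirements for $\phi$ and $1-\phi$ shows that $\ci$ is also unconditionally valid, uniformly over $\mathcal P$. We construct a random population, independent of $Z$. Let $d$ be uniform on $[-\log N,\log N]$, let $V_1,\ldots,V_N$ be uniform on $[-1,1]$, all independently, and put
\[
Y_i(z)=\sign\Big\{\frac{d(z-e_1)}{\sqrt{Ne_0e_1}}-V_i\Big\},\qquad\xi_i=\sign(-V_i).
\]
Every such population is in $\mathcal P$, and $\xi$ is a placebo. Direct calculation gives
\[
\sqrt{Ne_0e_1}\,\tau=d+\op,\qquad\E\|y-\xi\|^2\to0,\qquad\sigma_\nm^2\le1/(e_0e_1).
\]
Let $W=D(Y)$. By \eqref{eq:dm},
\begin{equation}\label{eq:W}
W-\sqrt{Ne_0e_1}\,\tau=D(y)=D(\xi)+\op .
\end{equation}

Given $(d,Z)$, the $Y_i$ are independent signs with means $ds_i/\sqrt N$. Because $\sum_is_i^2Y_i^2=N$, the likelihood of $d$ is proportional to
\[
\prod_i(1+ds_iY_i/\sqrt N)=\exp\{dW-d^2/2+O(N^{-1/2}\log^3N)\},
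\]
uniformly in $d$ and the data. Moreover $W-d=O_{\pr}(1)$, so $\log N-|W|\to\infty$ in probability. The posterior law of $d$ is therefore within total variation distance $\op$ of the law $\mathcal N(W,1)$.

Let $W+A$ be the midpoint of $\sqrt{Ne_0e_1}\,\ci$. The half-length of this interval is at most $q+\op$. With $\pi(x)=\pr(|\epsilon-x|\le q)$, conditioning on the data and the auxiliary randomness gives
\[
1-\alpha-o(1)\le\pr(\tau\in\ci)\le\E\pi(A)+o(1).
\]
Now $\pi(0)=1-\alpha$, and $\pi(x)$ is strictly decreasing in $|x|$. Hence $A=\op$. By \eqref{eq:W} and the asymptotic normality of $D(\xi)$, the event $\{|D(\xi)|>q\}$ is contained in $\{\tau\notin\ci\}$ up to probability $o(1)$.

Since $\Phi$ is closed under complements, we can choose $\phi_\xi\in\Phi$ for which $\cov[\phi_\xi,\mi\{|D(\xi)|>q\}]$ is within $1/N$ of the supremum in $\kappa$. Also, $\pr\{|D(\xi)|>q\mid\xi\}=\alpha+\op$. Therefore
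\[
\kappa\le\E\big[\phi_\xi\{\mi(|D(\xi)|>q)-\alpha\}\big]+o(1)\le\E\big[\phi_\xi\{\mi(\tau\notin\ci)-\alpha\}\big]+o(1).
\]
Given $(d,V_1,\ldots,V_N)$, both the population and the test are fixed. Definition \ref{def:valid} thus shows that $\kappa\to0$.

If $\ci$ is valid in each tail, the same argument shows that $\ci$ lies above $\tau$ on $\{D(\xi)>q\}$, up to probability $o(1)$. Using $\alpha/2$ in the last display gives $\kappa^+\to0$.
\end{proof}

\section{Proofs of the results on summaries and marginal tests}\label{s:apps}

\begin{proof}[Proof of Theorem \ref{thm:summary}]
Let $g$ be either $\mi(|x|>q)$ or $\mi(x>q)$, and put $b=g\{D(\xi)\}$. For fixed $\xi$,
\[
\sup_{\phi\in\Phi_T}|\cov(\phi,b)|=\tfrac12\E\big\{|\E(b\mid T,\xi)-\E(b\mid\xi)|\ \big|\ \xi\big\}.
\]
Since $\E(b\mid\xi)=g_0+\op$, the corresponding placebo criterion holds if and only if
\[
Q_g:=\E\{\E(b\mid T,\xi)-g_0\}^2\to0 .
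\]
Let $b'$ be the value of $b$ at $Z'$. The allocations $Z$ and $Z'$ are independent and identically distributed given $T$, so $Q_g=\E(b-g_0)(b'-g_0)$. This use of two copies follows Diaconis and Freedman (1984).

Given $(Z,Z')$, the vector $N^{-1/2}\sum_i\xi_i(s_i,s_i')$ is a sum of independent terms of size $O(N^{-1/2})$, with unit variances and correlation $\rho_T$. The bivariate central limit theorem holds along every sequence of pairs of allocations with convergent correlation. By compactness and \eqref{eq:mehler},
\[
Q_g=\E\sum_{n\ge1}g_n^2\rho_T^n+o(1).
\]
For the two-sided $g$, only even $n$ occur and $g_2\ne0$, so $Q_g\ge g_2^2\,\E\rho_T^2+o(1)$. For the one-sided $g$, we have $Q_g\le\E|\rho_T|+o(1)$. Thus $\kappa\to0$ implies $\E\rho_T^2\to0$, which in turn implies $\kappa^+\to0$. Part (i) and the final assertion for one summary follow from Theorems \ref{thm:main} and \ref{thm:est}.

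For necessity in (ii), apply (i) to the summary with the largest $\E\rho_{T_j}^2$. For sufficiency, let $\mathcal A_{k,j}$ be the greedy set for $\Phi_{T_j}$ and $\Lambda^+$. Lemma \ref{lem:cover} applies along every sequence of indices $j$, so its conclusions hold uniformly in $j$. The set $\mathcal B_k$ for $\bigcup_j\Phi_{T_j}$ is the union of those for the separate summaries. For large $N$ it is therefore detected by $\bigcup_j\mathcal A_{k,j}$, which has at most $Me^{o(N)}=e^{o(N)}$ members. The proof that (ii) implies (iii) in Theorem \ref{thm:main} uses only these two properties. Theorem \ref{thm:est} completes the argument.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:table}]
(i) For two independent allocations, Hoeffding's inequality gives $\pr(|\ip s{s'}|>\eta)\le2e^{-\eta^2N/C}$. For the pair defining $\rho_T$, the mutual information $\mathrm{MI}(Z;Z')$ is at most the entropy of $T$. By \eqref{eq:ent}, $\pr(|\rho_T|>\eta)\to0$ for every $\eta>0$.

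(ii) Each entry of the table is $h$ times an integer variable with bounded second moment, and so has bounded entropy. Part (i) applies if $K=o(N)$. For orthogonal covariates, Bessel's inequality gives
\[
\E\rho_T=\E\|\E(s\mid T)\|^2\ge\frac1N\sum_{j=1}^K\E\big[\E\{D(a_j)\mid T\}^2\big]\ge\frac KN\Big(1-\frac{h^2}4\Big).
\]
The last step uses $\E D(a_j)^2\ge1$ and the fact that $T$ confines $D(a_j)$ to an interval of length $h$.

(iii) With stratum sizes $n_j$, the entropy is at most $\sum_j\log(1+n_j)\le K\log(1+N/K)$. This is $o(N)$ if $K=o(N)$. Conversely, $\E(s\mid T)$ is the projection of $s$ onto the span of the stratum indicators, so $\E\rho_T=(K-1)/(N-1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:marginal}]
(i) Let $\gamma(\rho)=\cov\{\mi(|G|<c),\mi(|G'|>q)\}$ for a standard bivariate normal pair with correlation $\rho$. This function is continuous on $[-1,1]$ and vanishes at zero. It is negative elsewhere, because $\pr(|G'|>q\mid G)$ is then a nondecreasing, nonconstant function of $|G|$. The joint central limit theorem for $(D(a),D(\xi))$ and $\bar\xi=\op$ give
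\[
\kappa=\E\sup_{a\in\mathcal F}|\gamma(\ip a\xi)|+o(1).
\]
This tends to zero if and only if $\sup_{a\in\mathcal F}|\ip a\xi|=\op$. The supremum is at most one, so the claim follows.

(ii) Both $\bar\xi$ and $\ip w\xi$ are $\op$. Take any deterministic sequence $\xi$ along which they vanish, and any sequence $a\in\mathcal F$. In every joint limit, $D(w)$ is standard normal and independent of $(D(a),D(\xi))$. The sign of $D(a)D(w)$ is therefore independent of $D(\xi)$ in the limit, and $\kappa\to0$.
\end{proof}

\end{document}
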